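# A Three-Point Proof that Flatness Controls Gradient Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

Peng, Qi, Shi and Gao (2023) explain activation sparsity through a lower bound on the Hessian trace of the cross-entropy loss. They derive it from the Fisher information identity, a chain of gradient and trace lemmas, and Schur's product theorem. We prove it by evaluating the loss at three points and applying $\log s\le s-1$ once, without computing a Hessian. The proof covers every clause of the theorem and gives an explicit error term for its informal hypothesis that the model is "well learned". We show that this term cannot always be deleted, and give two conditions under which it can. We also prove the spectral bound for stochastic training from the same paper in a few lines, without random matrix theory.

## 1 Introduction

In the MLP blocks of a trained Transformer, most neurons are inactive on any given input (Li et al., 2023). Peng et al. (2023) trace this phenomenon to flat minima. Their main theorem (Theorem 2, Section 4.3) says that the Hessian trace of a well-learned classifier dominates three quantities summed over its MLP blocks. One measures sensitivity to hidden features, and the others involve the activations and their derivatives.

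The original proof passes through five lemmas. Its central step computes the Hessian of the log-likelihood, although the theorem asks only for a lower bound on its trace. We obtain that bound from the values of the loss at $\theta-u$, $\theta$ and $\theta+u$. The paper is arranged as follows:

- Section 3 fixes the setting and makes "well learned" precise.
- Sections 4.2 and 4.3 contain the entire proof of the main theorem, restated as Theorem 1.
- Section 4.4 compares the proofs and removes the error term in two cases.
- Section 4.5 treats the spectral bound, which has the longest proof in the original paper.

Our contribution is a short, self-contained route to these two results. No result of Peng et al. is used in the proofs.

## 2 Related Works

The theorem, the doubly biased architecture and the gradient formulas are due to Peng et al. (2023). The closest later work is Peng et al. (2026). It rests on the same Hessian identity, but retains the remainder and calls the Hessian trace plus this remainder *augmented flatness*. We know of no other proof of the theorem.

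Ma and Ying (2021) bound input gradients by the Hessian trace for the squared loss at interpolation. Kunstner et al. (2019) explain why gradient outer products can approximate the Hessian poorly, even when the training loss is small. Our Corollary 2 is in the same spirit. It uses the known fact that the Hessian and Gauss–Newton diagonals agree for piecewise linear networks (Botev et al., 2017).

The idea behind our Lemma 1 comes from information theory. For an exact fit with full support, the lemma is the classical inequality

$$\mathrm{KL}(q\|p_+)+\mathrm{KL}(q\|p_-)\ge\sum_y\left(\sqrt{p_+(y)}-\sqrt{p_-(y)}\right)^2,$$

a consequence of the variational formula for the Rényi divergence of order $1/2$ (Shayevitz, 2010; van Erven and Harremoës, 2014). Reaching Fisher information through square roots of probabilities is standard in Le Cam's theory (see Pollard, 2011). We claim no novelty for these ideas, and prove directly the form that we need.

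## 3 Preliminary

### 3.1 Notation

Let $\mathcal D$ be a finitely supported training distribution with a finite label set. Expectations are over $(X,Y)\sim\mathcal D$. The network outputs a probability vector $f_\theta(\cdot\mid x)$. Put

$$\ell(\theta)=-\log f_\theta(Y\mid X),\qquad \mathcal L=\mathbb E\,\ell,\qquad H_\theta=\nabla^2\mathcal L(\theta).$$

We write $\partial_j=\partial/\partial\theta_j$ and $\Delta=\sum_j\partial_j^2$. Norms and inner products are Euclidean or Frobenius, and $\odot$ is the entrywise product.

We assume the regularity that the original argument uses implicitly. On each training pair, $f_\theta(y\mid x)$ is positive and twice differentiable at $\theta$, and the chain rule applies in each block.

### 3.2 MLP Blocks and Gradient Sparsity

The $l$-th doubly biased MLP block receives a matrix $X^{l-1}$ whose columns are tokens. It computes

$$P^l=K^l(X^{l-1}+D^l)+b_K^l\mathbf 1^\top,\qquad A^l=\sigma(P^l),\qquad Z^l=V^lA^l+b_V^l\mathbf 1^\top .$$

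Its parameters are used nowhere else, and the rest of the network is arbitrary. A vanilla block has $D^l$ frozen at zero. As in the original proof, $X^{l-1}$ is the argument of the block, so $\nabla_{X^{l-1}}\ell$ excludes any skip connection around it. Define

$$G_V^l=\nabla_{Z^l}\ell,\qquad G_K^l=(V^l)^\top G_V^l,\qquad \Gamma^l=\sigma'(P^l),\qquad H^l=G_K^l\odot\Gamma^l .$$

Denote the $i$-th columns of $G_K^l,\Gamma^l,H^l$ by $g_i^l,\gamma_i^l,\eta_i^l$, and let $M_i^l=g_i^l(g_i^l)^\top$. Peng et al. refer to sparsity of $\gamma_i^l$ as gradient sparsity, and to that of $\eta_i^l$ as effective gradient sparsity.

### 3.3 Well-Learned Models

The original hypothesis is $f_\theta(y\mid x)\approx\mathcal D(y\mid x)$. Its only use is to discard the quantity

$$R=\mathbb E\,\frac{\Delta f_\theta(Y\mid X)}{f_\theta(Y\mid X)}$$

as approximately zero. We keep $R$ visible and measure the fit by

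$$\varepsilon=\mathbb E\sum_y\big|f_\theta(y\mid X)-\mathcal D(y\mid X)\big|.$$

The fit is *exact* when $\varepsilon=0$. For inexact fits some error term is necessary: Appendix A.1 shows that the bare inequality can fail with $\varepsilon$ arbitrarily small.

## 4 Three-Point Explanation of the Flatness Bound

### 4.1 Illustration

Suppose that the model fits exactly, and move its parameters by $+u$ and by $-u$. If the two resulting predictions differ, they cannot both match the data, so the average of the two losses must rise. Flatness therefore forces the predictions to be close. For small $u$, the rise measures curvature and the distance between the predictions measures a gradient. The three terms of the theorem are the squared gradients with respect to $D^l$, $K^l$ and $V^l$.

### 4.2 Losses at Three Points

For a function $h$ of the parameters, write $\delta_uh=h(\theta+u)+h(\theta-u)-2h(\theta)$. Abbreviate $f_0=f_\theta(Y\mid X)$ and $f_\pm=f_{\theta\pm u}(Y\mid X)$.

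**Lemma 1 (Three-point inequality).** *If $f_0,f_+,f_-$ are positive on all training pairs, then*

$$\delta_u\mathcal L+\mathbb E\,\frac{\delta_uf}{f_0}\ \ge\ \mathbb E\,\frac{\big(\sqrt{f_+}-\sqrt{f_-}\big)^2}{f_0}.\tag{1}$$

*For an exact fit, the second term on the left is at most zero.*

*Proof.* By $\log s\le s-1$,

$$\delta_u\ell=-2\log\frac{\sqrt{f_+f_-}}{f_0}\ \ge\ 2-\frac{2\sqrt{f_+f_-}}{f_0}=\frac{\big(\sqrt{f_+}-\sqrt{f_-}\big)^2-\delta_uf}{f_0}.$$

Taking expectations gives (1). For an exact fit, the label weights cancel $f_0$, so

$$\mathbb E\,\frac{f_\pm}{f_0}=\mathbb E\sum_{y:\,\mathcal D(y\mid X)>0}f_{\theta\pm u}(y\mid X)\le1.\qquad\blacksquare$$

### 4.3 Flatness, Robustness and Sparsity

**Theorem 1 (Main theorem of Peng et al., with its error term).** *Let*

$$S=\sum_l\mathbb E\Big[\|\nabla_{X^{l-1}}\ell\|^2+\|H^l(X^{l-1}+D^l)^\top\|^2+\|G_V^l(A^l)^\top\|^2\Big].$$

**(a)** *We have $\operatorname{tr}H_\theta\ge S-R$. For vanilla blocks, the same holds with the first term of $S$ omitted.*

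**(b)** *For an exact fit, $R\le0$, and hence $\operatorname{tr}H_\theta\ge S$. For any fit, if the probabilities of all labels are positive and twice differentiable on the training inputs, then*

$$|R|\le C\varepsilon,\qquad C=\max_{x,y}\frac{|\Delta f_\theta(y\mid x)|}{f_\theta(y\mid x)},$$

*where $x$ ranges over training inputs and $y$ over all labels.*

**(c)** *On every sample,*

$$\|\nabla_{X^{l-1}}\ell\|^2=\sum_i(\eta_i^l)^\top K^l(K^l)^\top\eta_i^l=\sum_i(\gamma_i^l)^\top\Big(\big(K^l(K^l)^\top\big)\odot M_i^l\Big)\gamma_i^l .$$

*Both $M_i^l$ and $\big(K^l(K^l)^\top\big)\odot M_i^l$ are positive semidefinite, and $M_i^l$ has rank at most one.*

*Proof.* (a) Take $u=te_j$ in (1), divide by $t^2$, and let $t\to0$. Since

$$\frac{\sqrt{f_+}-\sqrt{f_-}}{t\sqrt{f_0}}\longrightarrow\frac{\partial_jf}{f_0}=-\partial_j\ell,$$

summing over $j$ gives

$$\operatorname{tr}H_\theta+R\ \ge\ \sum_j\mathbb E(\partial_j\ell)^2.\tag{2}$$

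Now vary the input and the three matrices of one block. With superscripts dropped, the product rule gives

$$d\ell=\langle G_V,\ dV\,A\rangle+\big\langle H,\ dK\,(X+D)+K\,(dX+dD)\big\rangle .$$

Thus

$$\nabla_V\ell=G_VA^\top,\qquad\nabla_K\ell=H(X+D)^\top,\qquad\nabla_D\ell=\nabla_X\ell=K^\top H.\tag{3}$$

So $S$ is the part of the sum in (2) indexed by the entries of the matrices $D^l,K^l,V^l$. The other summands are nonnegative. For vanilla blocks, the entries of $D^l$ are absent.

(b) For an exact fit, the same limit in the last assertion of Lemma 1 gives $R\le0$. For the second claim, the probabilities sum to one, so $\sum_y\Delta f_\theta(y\mid x)=0$. Therefore

$$|R|=\bigg|\mathbb E\sum_y\big(\mathcal D(y\mid X)-f_\theta(y\mid X)\big)\frac{\Delta f_\theta(y\mid X)}{f_\theta(y\mid X)}\bigg|\le C\varepsilon .$$

(c) By (3), the $i$-th column of $\nabla_X\ell$ is $K^\top\eta_i$, which gives the first equality. For every vector $w$,

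$$\|K^\top(g_i\odot w)\|^2=\sum_{a,b}w_aw_b\,(g_i)_a(g_i)_b\,(KK^\top)_{ab}=w^\top\big((KK^\top)\odot M_i\big)w .$$

This proves that the Hadamard product is positive semidefinite, and $w=\gamma_i$ gives the second equality. The claims about $M_i=g_ig_i^\top$ are immediate. $\blacksquare$

### 4.4 Discussions on Theorem 1

#### 4.4.1 What Has Been Simplified

The original proof is also elementary, and the back-propagation formulas (3) are common to both. The differences are these.

| Step | Peng et al. (2023) | Here |
|---|---|---|
| Curvature to gradients | Hessian of the log-likelihood, by the matrix quotient rule | $\log s\le s-1$ |
| Block gradients | Tokenwise formulas and a product of Jacobians | One differential |
| Quadratic forms | Trace identities, first for one token and then for many | One expanded square |
| Semidefiniteness | Schur's product theorem | The same square |

The new argument also needs less. Lemma 1 assumes no smoothness, so it remains valid when a perturbation switches ReLU neurons on or off. For an exact fit, we can drop the correction in (1) before taking the limit. Then only $\mathcal L$ needs a second derivative, and the individual predictions need just one.

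Nothing is lost in the limit. We applied $\log s\le s-1$ at $s=\exp(-\delta_u\ell/2)=1+O(t^2)$, where the gap is $O(t^4)$. Hence (2) is an equality, coordinate by coordinate. Together with (3), this recovers the augmented-flatness identities in Lemmas 1 and 2 of Peng et al. (2026).

#### 4.4.2 Removing the Error Term

With soft labels, the summands discarded from (2) can absorb the error.

**Corollary 1 (Soft labels).** *Suppose the network ends in a softmax whose logits are twice differentiable and have a trainable additive bias. Let $\kappa=\mathbb E\big[1-\sum_y\mathcal D(y\mid X)^2\big]$, which is positive under label smoothing. If $C\varepsilon\le\kappa$, then $\operatorname{tr}H_\theta\ge S$.*

*Proof.* The bias contributes $\mathbb E\|f_\theta(\cdot\mid X)-e_Y\|^2$ to (2) and nothing to $S$. This contribution is at least the expected conditional variance of $e_Y$, which is $\kappa$. Thus $\operatorname{tr}H_\theta\ge S+\kappa-C\varepsilon$. $\blacksquare$

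With hard labels, piecewise linearity suffices. The next hypothesis holds for ReLU MLPs without normalization layers whenever no pre-activation is zero. Skip connections are allowed.

**Corollary 2 (Piecewise linear networks).** *Suppose the network ends in a softmax over at least two labels. Suppose its logits on each training input are locally affine in each single parameter. If $f_\theta(Y\mid X)\ge\rho>0$ on every training pair, then*

$$\operatorname{tr}H_\theta\ge\frac{\rho}{1-\rho}\,S .$$

*In particular, $\rho=1/2$ gives $\operatorname{tr}H_\theta\ge S$.*

*Proof.* Fix a sample and a coordinate $j$, and put $p_y=f_\theta(y\mid X)$. There are numbers $a_y$, with $a_Y=0$, such that for small $t$,

$$\ell(\theta+te_j)-\ell(\theta)=\log\sum_yp_ye^{ta_y}.$$

Hence $\partial_j\ell=\sum_yp_ya_y$ and $\partial_j^2\ell=\sum_yp_ya_y^2-(\partial_j\ell)^2$. Cauchy–Schwarz over $y\ne Y$ gives $(\partial_j\ell)^2\le(1-p_Y)\sum_yp_ya_y^2$. Therefore

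$$\partial_j^2\ell\ge\frac{p_Y}{1-p_Y}(\partial_j\ell)^2 .$$

Sum over $j$, take expectations, and use (3). $\blacksquare$

### 4.5 The Spectral Bound for Stochastic Training

Theorem 7 of Peng et al. (2023, Section 4.6) concerns vectors accumulated during training. Its proof uses resolvent perturbations and follows the roots of a complex quadratic equation. Neither step is needed.

Let $x_1,\dots,x_N\in\mathbb R^p$ be random vectors of norm at most one, where $N$ is the batch size times the number of steps and $c=p/N\le1$. Set

$$\Sigma=\frac1N\sum_kx_kx_k^\top,\qquad W=a\Sigma,\qquad a=\frac{\operatorname{tr}\Sigma}{\operatorname{tr}\Sigma^2},$$

and assume $a\le\alpha$. Let $\lambda$ be a uniformly chosen eigenvalue of $W$. In this subsection, expectations are over $W$ and $\lambda$.

Put $\mu=\mathbb E\operatorname{tr}W/\min(N,p)$. This is the formula that the original proof uses for the expected mean of the nonzero eigenvalues. The two agree when $W$ has full rank, and Appendix A.2 shows why the formula must be used otherwise.

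**Theorem 2 (Spectral bound under arbitrary dependence).** *For $v\ge2c$ and $\beta\ge0$, let*

$$B=\frac{\sqrt2}{c\sqrt v}\sqrt{c+\frac{c\big((2\sqrt2+2)\alpha+\beta+1\big)}{vp}} .$$

*Then, with the second integrand read as zero at $\lambda=0$,*

$$\mathbb E\,\frac{(\mu/\sqrt v)^2}{(\lambda/\sqrt v)^2+v}\le\frac12\cdot\frac{B\alpha^2}{vp^2},\qquad\mathbb E\,\frac{\mu}{\lambda+v^2/\lambda}\le\frac14\cdot\frac{B\alpha}{p}.$$

*Proof.* Since $\operatorname{tr}\Sigma\le1$, we have $\mu\le\alpha/p$. Since $c\le v/2$, we have $B\ge\sqrt{2/(cv)}\ge2/v$. For every $\lambda\ge0$, the two integrands therefore satisfy

$$\frac{\mu^2}{\lambda^2+v^2}\le\frac{\alpha^2}{p^2v^2}\le\frac{B\alpha^2}{2vp^2},\qquad\frac{\mu\lambda}{\lambda^2+v^2}\le\frac{\alpha}{2pv}\le\frac{B\alpha}{4p}.\qquad\blacksquare$$

The original conclusions are these inequalities without the factors $1/2$ and $1/4$. We have not used the original assumptions on batch dependence, anisotropy or continuity, or the additional condition on the lower cutoff for $v$.

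The proof also shows a limitation of the statement. The inequalities hold for every nonnegative spectrum with sum at most $\alpha$, so they do not by themselves establish spectral concentration. This does not affect the spectra measured experimentally by Peng et al.

## 5 Conclusion

The main theorem of Peng et al. is the small-perturbation limit of a scalar inequality at three points, combined with one use of the product rule. Its bare form holds for exact fits, for sufficiently good fits to soft labels, and for piecewise linear networks that give each training label probability at least $1/2$. In general it needs the error term of Theorem 1. Their spectral bound follows from pointwise estimates.

## Appendix A. Two Examples

### A.1 The Error Term Is Necessary

Take one training input $x=0$ and two labels with logits $(Z,0)$, the first label being correct. Let

$$Z=V\sigma\big(K(x+D)+b_K\big)+b_V .$$

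Here $\sigma$ is the J-SquaredReLU of Peng et al., so $\sigma(s)=s+s^2/2$ for $s>0$. At $(D,K,b_K,V)=(0,8,1,1/8)$, with $b_V$ arbitrary and listed last,

$$\nabla Z=\left(2,\,0,\,\tfrac14,\,\tfrac32,\,1\right),\qquad\|\nabla Z\|^2=\tfrac{117}{16},\qquad\Delta Z=\tfrac{130}{16}.$$

Let $r=1/(1+e^{-Z})$ be the probability of the correct label. Since $\ell=\log(1+e^{-Z})$,

$$\operatorname{tr}H_\theta=\frac{(1-r)(117r-130)}{16}<0<\frac{25}{4}(1-r)^2=S .$$

As $b_V\to\infty$, we have $\varepsilon=2(1-r)\to0$. Thus no positive threshold on $\varepsilon$ alone guarantees $\operatorname{tr}H_\theta\ge S$.

### A.2 The Mean in the Spectral Bound

Take $N=p$ and $x_k=e_1$ for all $k$. The hypotheses of the original spectral theorem hold with $\alpha=1$, $\beta=p$ and $v=v_0=100$, where $v_0$ is its lower cutoff for $v$. The only nonzero eigenvalue of $W$ is $1$.

If $\mu$ were replaced by the literal mean $1$, the left side of the first inequality would be at least $1/(1+v^2)$. The right side would be $O(p^{-2})$, so the inequality would fail for large $p$.
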